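\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\real}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ent}{\mathcal E}
\newcommand{\Bd}{\mathcal B}
\newcommand{\M}{\mathcal M}
\newcommand{\V}{\mathcal V}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{Two-Sided Topological Bounds for the Entropy of Scalar and Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The entropy of a scalar field, in the sense of Baronov and Baillieul, is studied in relation to the partition of the domain by critical contours. Their main theorem bounds the entropy of a planar Morse function from above by means of the areas and heights of the cells of this partition. We determine the gap in that bound and prove reverse inequalities.

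For a $C^3$ Morse function with nondegenerate boundary behavior on a smooth compact domain in $\real^n$, $n\ge2$, the gap is an average of relative entropies. We bound it explicitly through the heights of the cells, the gradient, and the geometry of the contours. For smooth planar fields that are constant on each boundary curve, we also find the correction of order $(\ln m)/m$ to the entropy at $m$ quantization levels.

We then consider stationary Gaussian fields with $C^3$ paths, normalized so that the field and its gradient are standard normal, on enlargements of a fixed smooth domain. In the plane the expected gap is at most $2\log_2\beta+C$, where $\beta$ is the root mean square norm of the Hessian and $C$ depends only on the shape of the domain. No decay of correlations is assumed. In higher dimensions the expected gap remains bounded if the gradients at distinct points are jointly nondegenerate. For the planar squared exponential covariance and simply connected domains, the expected entropy is found up to $o(1)$, and the expected gap tends to a positive constant.
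\end{abstract}

\section{Introduction}

A mobile sensor that follows the isolines of a temperature or concentration field divides its search domain into finer and finer pieces. Baronov and Baillieul \cite{BB} proposed to measure the information gathered in this way by a partition entropy. Divide the range of a field $f:X\to\real$ into $m$ equal closed intervals, and let $\V_m$ be the collection of connected components of their preimages. With $\mu$ denoting Lebesgue measure and $\log=\log_2$, put
\[
H(f,\V_m)=-\sum_{V\in\V_m}\frac{\mu(V)}{\mu(X)}\log\frac{\mu(V)}{\mu(X)},
\qquad
\Ent=\lim_{m\to\infty}\bigl(H(f,\V_m)-\log m\bigr).
\]
The number $\Ent$ is the {\it entropy} of the field. The contours through the critical points cut $X$ into the cells $M_i$ of the {\it topology induced partition} $\M$. Suppose that $M_i$ takes up a fraction $p_i$ of the domain and spans a fraction $\delta_i$ of the range, and let $H(\M)=-\sum_ip_i\log p_i$. For a Morse function on a simply connected planar domain bounded by a level curve, Theorem 3 of \cite{BB} states that
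\begin{equation}
\label{eq:BB}
\Ent\le\Bd:=H(\M)+\sum_ip_i\log\delta_i .
\end{equation}
This is the reason why the reconnaissance strategies of \cite{BB} are directed at finding $\M$. An upper bound alone, however, does not show that $\M$ determines the information content of the field. We know of no earlier sharpening of \eqref{eq:BB}, and of no converse to it.

The aim of this paper is to supply both. We first identify the gap $\Delta=\Bd-\Ent$ and bound it from above, for $C^3$ Morse functions in any dimension $n\ge2$ under a weaker boundary condition (Theorem \ref{thm:exact}). The formula for $\Delta$ is a version, on the Reeb graph \cite{Reeb}, of R\'enyi's theorem on quantized entropy \cite{Renyi}. The upper bound comes from the way in which curvature limits the change in the size of a contour across a cell. For smooth planar fields with level boundary, we go on to expand $H(f,\V_m)$ up to an error $O(1/m)$ (Theorem \ref{thm:second}). The new term is carried by the saddles. It rests on the logarithmic singularities of the area measure on the Reeb graph, which are known from the work of Dufour, Molino and Toulet \cite{DMT} and of Izosimov, Khesin and Mousavi \cite{IKM}.

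The main result concerns random fields on large domains, where the number of cells and the range of the field may both grow without bound. Let $f$ be a centered stationary Gaussian field in the plane with $C^3$ paths, normalized so that $f(x)$ and $\nabla f(x)$ are standard normal, and let $\beta^2=\E\|\nabla^2f(x)\|^2$. On a smooth domain of fixed shape and of any diameter $R\ge1$, Theorem \ref{thm:gauss} gives
\[
\Prob\bigl(\Bd-2\log\beta-u\le\Ent\le\Bd\bigr)\ge1-C\,2^{-u/6},\qquad u\ge0,
\]
with $C$ depending only on the shape. Thus the areas and heights of the cells determine the entropy to within a number of bits that does not grow with the domain. In dimension $n\ge3$ the same holds under an additional nondegeneracy assumption, with $C$ depending also on the law of the field. For the planar covariance used in the simulations of \cite{BB} and a simply connected domain, the expected entropy is $2\log R-\frac12\log\ln R+\text{const}+o(1)$, and the expected gap has a positive limit (Theorem \ref{thm:BF}). A bounded gap is therefore the best that can be expected.

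The principal difficulty is to show that a typical point does not lie in a very tall cell. We use an idea that Nazarov, Sodin and Volberg \cite{NSV} applied to the potential of a Gaussian entire function (see also \cite{CPPR}): along a long gradient line, either the field changes greatly or its gradient is often very small. Our argument for $n\ge3$ also follows them in testing the gradient at several points at once. In the plane we use a different estimate, which involves only the law of the derivatives at one point. This is why no assumption on the correlations is needed.

Section \ref{sec:top} describes the cells and the distribution of the field within them. Section \ref{sec:info} contains the deterministic results, and Section \ref{sec:random} treats Gaussian fields. Section \ref{sec:concl} lists some questions that remain open. The notation shared by several sections is collected here.

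\begin{itemize}
\item Information
\begin{itemize}
\item $\Ent$, $\Bd$, $\Delta$---The entropy, the bound in \eqref{eq:BB}, and the gap.
\item $\rho_i$---The density of the values of $f$ on $M_i$, with total mass $p_i$.
\end{itemize}
\item Topology
\begin{itemize}
\item $\M=\{M_1,\dots,M_N\}$---The topology induced partition.
\item $I_i$, $h_i$---The range of $f$ on $M_i$ and its length, the {\it height} of the cell.
\item $h(x)$---The height of the cell that contains $x$.
\item $\Omega$---The oscillation $\max_Xf-\min_Xf$, so that $\delta_i=h_i/\Omega$.
\end{itemize}
\item Geometry
\begin{itemize}
\item $\sigma$---Surface measure of dimension $n-1$.
\item $\av{\cdot}$, $\av{\cdot}_i$---Averages over $X$ and over $M_i$.
\item $\kappa=\operatorname{div}(\nabla f/|\nabla f|)$---The curvature of the level sets.
\item $\|\cdot\|$---The Frobenius norm.
\end{itemize}
\end{itemize}

\section{Topology and geometry of a scalar field}
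\label{sec:top}

This section collects the facts about a single field that are needed later. A {\it search domain} is a compact connected $n$-dimensional submanifold $X\subset\real^n$, $n\ge2$, with $C^\infty$ boundary. The field $f$ is $C^3$ in a neighborhood of $X$, and the following are assumed throughout.

\begin{assumption}
\label{as:morse}
The critical points of $f$ in $X$ are nondegenerate, and none lies on $\partial X$.
\end{assumption}

\begin{assumption}
\label{as:bdry}
The restriction of $f$ to each component of $\partial X$ is either constant or a Morse function.
\end{assumption}

A regular level boundary is the setting of \cite{BB}. The second alternative allows us to restrict a random field to a prescribed domain.

\subsection{Contours and cells}

\begin{definition}
A {\it contour} is a connected component of a level set of $f$ in $X$. A {\it singular point} is a critical point of $f$ or of $f|_{\partial X}$, and the value of $f$ there is a {\it singular value}. A contour is {\it critical} if it contains a singular point. The {\it cells} of $\M$ are the components of the complement in $X$ of the critical contours.
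\end{definition}

For a level boundary this is the partition of \cite{BB}, up to a null set. There are finitely many critical contours, so the cells are open in $X$. Every level set has measure zero. The next lemma is the classical description of the cells as the edges of the Reeb graph \cite{Reeb}.

\begin{lemma}
\label{lem:reeb}
There are finitely many cells. Each $I_i=f(M_i)$ is an open interval, and $\xi_i(t)=M_i\cap f^{-1}(t)$ is a single contour for $t\in I_i$. For an interval $J\subset I_i$, the set $M_i\cap f^{-1}(J)$ is connected, and it is compact if $J$ is compact. As $t$ tends to an end of $I_i$, the accumulation points of $\xi_i(t)$ lie in one critical contour, to which the cell is said to be {\it attached}.
\end{lemma}
\begin{IEEEproof}
Along a noncritical contour, both $f$ and $f|_{\partial X}$ are submersions. Flow the contour along a vector field that is tangent to $\partial X$ and increases $f$ at unit speed. This gives a product neighborhood whose slices are noncritical contours. Hence the noncritical contours form a Hausdorff one-dimensional manifold on which $f$ is a local homeomorphism. Each component of this manifold is mapped bijectively onto an open interval, and the corresponding cell is a bundle over the interval with compact connected fiber.

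The accumulation set at an end is a decreasing intersection of compact connected sets, so it lies in one contour. That contour is critical, since otherwise its product neighborhood would extend the cell. In particular, the ends of $I_i$ are singular values. Every cell therefore contains a contour at the midpoint of two consecutive singular values, and there are finitely many such contours.
\end{IEEEproof}

For $t\in I_i$ define
\[
T_i(t)=\int_{\xi_i(t)}\frac{d\sigma}{|\nabla f|},\qquad \rho_i(t)=\frac{T_i(t)}{\mu(X)},
\]
and let $\rho_i=0$ outside $I_i$. By the coarea formula, $\rho_i$ is the density of the image under $f$ of the measure $\mu/\mu(X)$ on $M_i$. It is continuous and positive on $I_i$. The relative entropy of $\rho_i/p_i$ with respect to the uniform distribution on $I_i$ is
\[
D_i=\int_{I_i}\frac{\rho_i}{p_i}\log\frac{\rho_ih_i}{p_i}\,dt\ \ge0 .
\]

\subsection{Properties of the cell densities}

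The density $\rho_i$ need not be bounded. We estimate $D_i$ by passing from $\rho_i$ to the surface measure of the contour, whose variation is controlled by curvature. Put
\[
g_i=\av{|\nabla f|}_i,\qquad \kappa_i=\av{|\kappa|}_i+\frac{\sigma(M_i\cap\partial X)}{\mu(M_i)} .
\]

\begin{proposition}
\label{prop:cell}
Every cell satisfies
\[
D_i\le\log(g_i+h_i\kappa_i)-\av{\log|\nabla f|}_i<\infty .
\]
\end{proposition}
\begin{IEEEproof}
The product $\kappa|\nabla f|$ is the trace of the Hessian on the tangent space of the level set, so
\begin{equation}
\label{eq:kappa}
|\kappa|\le\sqrt{n-1}\,\|\nabla^2f\|/|\nabla f| .
\end{equation}
Near a critical point, $|\nabla f|$ is comparable to the distance from that point. Since $n\ge2$, both $\kappa$ and $\log|\nabla f|$ are integrable on $X$.

Let $\ell(t)=\sigma(\xi_i(t))$. Apply the divergence theorem to $\nabla f/|\nabla f|$ on the part of $M_i$ between two levels $s,t\in I_i$. This gives
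\[
|\ell(t)-\ell(s)|\le\int_{M_i}|\kappa|\,d\mu+\sigma(M_i\cap\partial X)=\mu(M_i)\kappa_i .
\]
The coarea formula gives $\int_{I_i}\ell=\mu(M_i)g_i$. Averaging over $s$, we obtain
\[
\ell(t)\le\frac{\mu(M_i)}{h_i}\,(g_i+h_i\kappa_i).
\]
Let $\nu_t$ be the probability measure $d\sigma/(T_i(t)|\nabla f|)$ on $\xi_i(t)$. The mean of $|\nabla f|$ under $\nu_t$ is $\ell(t)/T_i(t)$. By Jensen's inequality,
\[
\log\frac{\rho_i(t)h_i}{p_i}
=\log\frac{\ell(t)h_i}{\mu(M_i)}-\log\frac{\ell(t)}{T_i(t)}
\le\log(g_i+h_i\kappa_i)-\int\log|\nabla f|\,d\nu_t .
\]
Integration against $\rho_i(t)\,dt/p_i$ and the coarea formula complete the proof.
\end{IEEEproof}

In the plane, the ends of a cell can be described more precisely. The level set through a saddle $z$ divides a small neighborhood of $z$ into four open quadrants, each contained in one cell. Let $q_i(z)$ be the number of them in $M_i$. For a critical contour $v$, set
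\begin{equation}
\label{eq:weights}
w_{iv}=\sum_{\text{saddles }z\in v}\frac{q_i(z)}{\mu(X)\sqrt{|\det\nabla^2f(z)|}} .
\end{equation}
For contours with one critical point, the form of the following expansion is given in \cite[Prop.~3.4]{IKM}. We include a proof that covers several saddles and gives the coefficient.

\begin{proposition}
\label{prop:ends}
Let $n=2$, and let $f$ be $C^\infty$ and constant on each component of $\partial X$. Suppose that $M_i$ is attached to $v$ at the level $c$. Then, as $s=|t-c|\to0$ with $t\in I_i$,
\[
\rho_i(t)=w_{iv}\ln(1/s)+O(1),\qquad \rho_i'(t)=O(1/s).
\]
Here $w_{iv}>0$ if and only if $v$ contains a saddle. Moreover, $\inf_{I_i}\rho_i>0$.
\end{proposition}
\begin{IEEEproof}
Cover $v$ by finitely many small charts and take a subordinate partition of unity. In a chart about a point where $\nabla f\ne0$, we use $f$ as a coordinate. The contribution of such a chart to $\rho_i$ is smooth up to $s=0$. If $v$ is a boundary curve, all charts are of this kind and $\rho_i$ has a positive limit.

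About a critical point $z$ we use Morse coordinates. Let $\psi$ be the product of the cutoff function, the Jacobian and $1/\mu(X)$. We may suppose that it is supported in $[-1,1]^2$. At an extremum, $f=c\pm(u_1^2+u_2^2)$ and
\[
\rho_i=\frac12\int_0^{2\pi}\psi(\sqrt s\cos\phi,\sqrt s\sin\phi)\,d\phi .
\]
This has a positive limit, and its derivative is $O(s^{-1/2})$.

At a saddle, $f=c+u_1u_2$ and $\psi(0)=\mu(X)^{-1}|\det\nabla^2f(z)|^{-1/2}$. The positive quadrant contributes
\[
\int_{|\tau|\le\frac12\ln(1/s)}\psi(\sqrt s\,e^{\tau},\sqrt s\,e^{-\tau})\,d\tau .
\]
The integrand is $\psi(0)+O(\sqrt s\,e^{|\tau|})$, and its derivative in $s$ is $O(s^{-1/2}e^{|\tau|})$. Hence the integral is $\psi(0)\ln(1/s)+O(1)$, with derivative $O(1/s)$. The other quadrants are treated alike.

Finally, if $v$ contains a saddle, then every arc of $v$ ends at a saddle. A cell that borders the arc contains a quadrant there, so $w_{iv}>0$. In all cases $\rho_i$ stays away from zero at both ends of $I_i$.
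\end{IEEEproof}

\section{Topology and information}
\label{sec:info}

In Section \ref{sec:exact} we replace \eqref{eq:BB} by an identity and a two-sided bound. Section \ref{sec:rate} describes how the limit that defines $\Ent$ is approached in the plane.

\subsection{Computing the entropy of a field}
\label{sec:exact}

\begin{theorem}
\label{thm:exact}
Under Assumptions \ref{as:morse} and \ref{as:bdry}, the limit $\Ent$ exists and is finite, and
\begin{equation}
\label{eq:exact}
\Ent=-\sum_i\int_{I_i}\rho_i\log(\Omega\rho_i)\,dt=\Bd-\Delta,\qquad \Delta=\sum_ip_iD_i .
\end{equation}
The gap vanishes if and only if each $\rho_i$ is constant on $I_i$, and
\begin{equation}
\label{eq:reverse}
0\le\Delta\le\sum_ip_i\log(g_i+h_i\kappa_i)-\av{\log|\nabla f|}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
The second equality in \eqref{eq:exact} follows from $\Bd=\sum_ip_i\log\bigl(h_i/(\Omega p_i)\bigr)$. Proposition \ref{prop:cell} gives \eqref{eq:reverse} and shows that each $\rho_i\log\rho_i$ is integrable. The condition for vanishing is the usual one for relative entropy. It remains to prove the first equality. Neither side is affected by an increasing affine change of $f$, so we take the range to be $[0,1]$.

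Let $V\in\V_m$ be a component of $f^{-1}(J)$, where $J$ is one of the $m$ intervals. By Lemma \ref{lem:reeb}, each nonempty set $M_i\cap f^{-1}(J)$ lies in one component. Write $i\sim V$ if that component is $V$. On $J$ put $\rho_V=\sum_{i\sim V}\rho_i$, and let $\bar\rho_V=m\mu(V)/\mu(X)$ be its mean. Then $H(f,\V_m)-\log m=-\sum_V\int_J\rho_V\log\bar\rho_V$, and so
\begin{equation}
\label{eq:split}
H(f,\V_m)-\log m+\sum_i\int\rho_i\log\rho_i=\sum_VG_V-\sum_VS_V,
\end{equation}
where
\[
G_V=\int_J\rho_V\log\frac{\rho_V}{\bar\rho_V}\ge0,\qquad
S_V=\sum_{i\sim V}\int_J\rho_i\log\frac{\rho_V}{\rho_i}\ge0 .
\]

If $V$ contains no critical contour, it lies in one cell and $S_V=0$. Otherwise $S_V\le(\mu(V)/\mu(X))\log N$, and on $V$ the field is within $1/m$ of a singular value. Since level sets are null, $\sum_VS_V\to0$.

Let $\bar\rho_i$ be the step function obtained by averaging $\rho_i$ over each of the $m$ intervals. The log-sum inequality \cite{CT} gives
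\[
\sum_VG_V\le\sum_i\int\rho_i\log\frac{\rho_i}{\bar\rho_i}
=\sum_i\left(\int_0^1\rho_i\log\rho_i-\int_0^1\bar\rho_i\log\bar\rho_i\right).
\]
Now $\bar\rho_i\to\rho_i$ except at the ends of $I_i$, and $y\log y$ is bounded below. By Fatou's lemma, the upper limit of the right side is at most zero. Thus both sums in \eqref{eq:split} tend to zero.
\end{IEEEproof}

\begin{remark}
\label{rem:reparam}
No lower bound for $\Ent$ can depend on the $p_i$ and $\delta_i$ alone. Let $f$ have range $[0,1]$, and let $\varphi$ be a smooth increasing diffeomorphism of $[0,1]$. By \eqref{eq:exact},
\[
\Ent(\varphi\circ f)=\Ent(f)+\av{\log\varphi'(f)} .
\]
Choose $\varphi$ to fix the singular values, with $\varphi'=O(1/\epsilon)$ everywhere and $\varphi'\le\epsilon$ outside their $\epsilon$-neighborhood. The $p_i$ and $\delta_i$ are unchanged, while the entropy tends to $-\infty$ as $\epsilon\to0$.
\end{remark}

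\begin{remark}
The same formula gives the limit when the range of $f$ is divided at the points $\varphi^{-1}(j/m)$. The limit therefore depends on the use of equal intervals, contrary to Remark 4 of \cite{BB}.
\end{remark}

\subsection{The effect of the saddles at finite resolution}
\label{sec:rate}

Let $f$ be as in Proposition \ref{prop:ends}, with range $[0,1]$. Let $v$ be a {\it saddle contour}, that is, a contour containing a saddle, and let $c_v$ be its level. Denote by $E_v^+$ and $E_v^-$ the indices of the cells attached to $v$ from above and from below. Each saddle has two quadrants on either side of its level, so the weights \eqref{eq:weights} have the same sum $W_v$ over $E_v^+$ and over $E_v^-$. Define
\[
\eta_v^\pm=\sum_{i\in E_v^\pm}w_{iv}\log\frac{W_v}{w_{iv}},\qquad
\theta_v^+(m)=\lfloor mc_v\rfloor+1-mc_v,\qquad
\theta_v^-(m)=mc_v+1-\lceil mc_v\rceil .
\]
For a figure eight with saddle $z$, the number $\eta_v^\pm$ equals $2\mu(X)^{-1}|\det\nabla^2f(z)|^{-1/2}$ on the side with two cells, and zero on the other side.

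\begin{theorem}
\label{thm:second}
Let $n=2$. Let $f$ be a $C^\infty$ field with range $[0,1]$ that satisfies Assumption \ref{as:morse} and is constant on each component of $\partial X$. Then
\[
H(f,\V_m)=\log m+\Bd-\Delta-\frac{\ln m}{m}\sum_v\bigl(\theta_v^+(m)\,\eta_v^++\theta_v^-(m)\,\eta_v^-\bigr)+O\!\left(\frac1m\right),
\]
where the sum is over the saddle contours and the implied constant depends on $f$ and $X$. If $f$ has a saddle, then $\Delta>0$ and the sum does not tend to zero.
\end{theorem}
\begin{IEEEproof}
We estimate the two sums in \eqref{eq:split}. Take $m$ so large that distinct singular values differ by more than $4/m$. By Lemma \ref{lem:reeb}, a component $V$ is then of one of two kinds. Either $V=M_i\cap f^{-1}(J)$ with $J\subset I_i$, or $V$ consists of one critical contour and the parts over $J$ of the cells attached to it. From $\ln y\le y-1$ we have, for every constant $\lambda$,
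\begin{equation}
\label{eq:chi}
G_V\le\frac{\log e}{\bar\rho_V}\int_J(\rho_V-\bar\rho_V)^2\le\frac{\log e}{\bar\rho_V}\int_J(\rho_V-\lambda)^2 .
\end{equation}

Suppose that $V$ is of the first kind and that the distance from $J$ to the ends of $I_i$ lies in $[j/m,(j+1)/m)$, with $j\ge1$. By Proposition \ref{prop:ends}, $\rho_i$ is bounded below and varies by $O(1/j)$ on $J$. Thus $G_V=O(1/(mj^2))$. There are at most two such $V$ for each $i$ and $j$, so their total is $O(1/m)$.

The number of remaining components is bounded. For each of them, $J$ lies within $2/m$ of a singular value $c$, and
\[
\rho_V(t)=w\ln(1/|t-c|)+O(1)\qquad\text{on }J\setminus\{c\},
\]
where $w$ is zero or one of the numbers $w_{iv}$, $W_v$. If $w=0$, then $\rho_V$ is bounded and $G_V=\int_J(\rho_V\log\rho_V-\bar\rho_V\log\bar\rho_V)=O(1/m)$. If $w>0$, then $\bar\rho_V\ge1$ for large $m$. In that case \eqref{eq:chi} with $\lambda=w\ln m$ gives $G_V=O(1/m)$, because $\int_J\ln^2(m|t-c|)\,dt=O(1/m)$. Hence $\sum_VG_V=O(1/m)$.

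An extremum or a boundary curve has only one cell attached to it, so only saddle contours contribute to $\sum_VS_V$. Write $\Psi(y)=\sum_iy_i\log\bigl(\sum_jy_j/y_i\bigr)$. The contribution of $v$ is
\[
\sum_\pm\int_0^{\theta_v^\pm(m)/m}\Psi\bigl((\rho_i(c_v\pm s))_{i\in E_v^\pm}\bigr)\,ds .
\]
This includes the case in which $mc_v$ is an integer: then $v$ belongs to two members of $\V_m$, and $\theta_v^\pm=1$. The function $\Psi$ is homogeneous of degree one and smooth on the positive orthant. By Proposition \ref{prop:ends}, the integrand is therefore $\eta_v^\pm\ln(1/s)+O(1)$. Since $\int_0^{\theta/m}\ln(1/s)\,ds=\theta(\ln m)/m+O(1/m)$ uniformly for $0<\theta\le1$, the expansion follows.

If there is a saddle, some $\rho_i$ is unbounded, and $\Delta>0$. A contour with $k\ge1$ saddles is a connected plane graph with $k$ vertices and $2k$ edges. It has $k+2\ge3$ faces, each containing an attached cell. Two of these cells are on the same side of the level $c_v$, so one of $\eta_v^\pm$ is positive. Finally, $\limsup_m\theta_v^\pm(m)=1$, because $mc_v$ is either an integer infinitely often or dense modulo one.
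\end{IEEEproof}

\section{Random fields on large domains}
\label{sec:random}

By Remark \ref{rem:reparam}, the gap of an individual field can be arbitrarily large. We now show that large gaps are unlikely for stationary Gaussian fields. Fix a search domain $X_0$ of diameter one, and let $X=RX_0$ with $R\ge1$.

\begin{assumption}
\label{as:gauss}
The field $f$ on $\real^n$ is centered, stationary and Gaussian, with $C^3$ paths and unit variance. The covariance matrix of $\nabla f(x)$ is the identity.
\end{assumption}

Whenever the gradient is nondegenerate, this normalization can be reached by scaling $f$ and making a linear change of coordinates. The next assumption is used only for $n\ge3$.

\begin{assumption}
\label{as:nondeg}
For all distinct points $y_1,\dots,y_k$, the Gaussian vector $(\nabla f(y_1),\dots,\nabla f(y_k))$ is nondegenerate.
\end{assumption}

It holds, for example, if the support of the spectral measure has an interior point. Indeed, the variance of $\sum_ja_j\cdot\nabla f(y_j)$ is the spectral integral of $|\sum_j(a_j\cdot\lambda)e^{\mathrm{i}\lambda\cdot y_j}|^2$, and this function vanishes on an open set only if all $a_j$ are zero.

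Put $\beta=(\E\|\nabla^2f(x)\|^2)^{1/2}$. The spectral integrals of $|\lambda|^4$ and $|\lambda|^2$ are $\beta^2$ and $n$, so $\beta\ge n\ge2$. We use three standard consequences of Assumption \ref{as:gauss}.
\begin{itemize}
\item Assumptions \ref{as:morse} and \ref{as:bdry} hold almost surely. Indeed, a $C^2$ random map into $\real^d$ with bounded one-point densities has almost surely no degenerate zero on a $d$-dimensional domain, and no zero on a domain of lower dimension \cite[Props.~6.5 and 6.11]{AW}. This applies to $\nabla f$ and, in charts, to the gradient of $f|_{\partial X}$.
\item The variables $\nabla f(x)$ and $\nabla^2f(x)$ are independent, since the covariance function is even.
\item Let $\omega_x(L)$ be the oscillation of $f$ on the closed ball $B(x,L)$. Since $\E(f(x)-f(y))^2\le\min(|x-y|^2,4)$, Dudley's bound \cite[Thm.~1.3.3]{AT} gives
\begin{equation}
\label{eq:dudley}
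\E\,\omega_x(L)\le C_n\sqrt{\ln(eL)},\qquad L\ge1 .
\end{equation}
\end{itemize}

\subsection{A bound on the gap that is uniform in the size of the domain}

\begin{theorem}
\label{thm:gauss}
Let $f$ satisfy Assumption \ref{as:gauss} and, if $n\ge3$, Assumption \ref{as:nondeg}. Then for all $R\ge1$ and $u\ge0$, the gap of $f$ on $X=RX_0$ satisfies
\[
\E\Delta\le2\log\beta+C,\qquad \Prob(\Delta>2\log\beta+u)\le C\,2^{-u/6}.
\]
For $n=2$ the constant $C$ depends only on $X_0$. For $n\ge3$ it depends only on $X_0$ and the law of $f$.
\end{theorem}

In the rest of this subsection, $C$ denotes constants with this same dependence. Inserting $h_i\le\Omega$ in \eqref{eq:reverse} would leave an unbounded term $\frac12\log\ln R$. To avoid it we need two statements on the heights of cells. Define
\[
d_x(L)=\inf_\gamma\int_\gamma|\nabla f|\,ds,
\]
where $\gamma$ ranges over the rectifiable paths from $x$ to $\partial B(x,L)$ and $ds$ is arc length.

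\begin{lemma}
\label{lem:trap}
If $x$ belongs to a cell, $B(x,L)\subset X$ and $d_x(L)>\omega_x(L)$, then $h(x)\le\omega_x(L)$.
\end{lemma}
\begin{IEEEproof}
Let $x\in M_i$, and let $\zeta$ solve $\dot\zeta=\nabla f(\zeta)$ with $\zeta(0)=x$. Along $\zeta$, the integral of $|\nabla f|\,ds$ is the increase of $f$. If $\zeta$ reached $\partial B(x,L)$, we would have $d_x(L)\le\omega_x(L)$. So $\zeta$ stays in the ball for all positive time.

Let $b$ be the maximum of $f$ on the ball, and suppose that $b<\sup I_i$. By Lemma \ref{lem:reeb}, the set $M_i\cap f^{-1}([f(x),b])$ is compact. It is also relatively open in $X\cap f^{-1}([f(x),b])$, so $\zeta$ cannot leave it. On this set $|\nabla f|$ is bounded below, which forces $f(\zeta)\to\infty$, a contradiction. Thus $\sup I_i\le b$. The same argument for $-f$ shows that $\inf I_i$ is at least the minimum of $f$ on the ball.
\end{IEEEproof}

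\begin{proposition}
\label{prop:height}
Under the hypotheses of Theorem \ref{thm:gauss}, let $x$ be uniformly distributed on $X$ and independent of $f$. Then
\[
\Prob\bigl(h(x)>\beta t^3\bigr)\le C/t,\qquad t\ge1 .
\]
\end{proposition}
\begin{IEEEproof}
We first find a deterministic $L=L(t)\ge1$ such that, for each fixed $x$,
\begin{equation}
\label{eq:scale}
\Prob\bigl(d_x(L)\le\beta t^3\bigr)+\Prob\bigl(\omega_x(L^2)>\beta t^3\bigr)\le C/t .
\end{equation}

{\it The case $n=2$.} For $r\ge1$, let $Q(r)$ be the minimum of $|\nabla f|$ on $\partial B(x,r)$. Fix $0<\epsilon\le1$, and consider $U=\max(2\epsilon-|\nabla f|,0)$ as a function of arc length on this circle. It is Lipschitz, and almost everywhere
\[
|U'|\le\|\nabla^2f\|\,\mathbf 1\{|\nabla f|\le2\epsilon\} .
\]
At each point, $\Prob(|\nabla f|\le2\epsilon)\le2\epsilon^2$, and the Hessian is independent of the gradient. The maximum of $U$ is at most its mean plus $\int|U'|\,ds$, and it is at least $\epsilon$ when $Q(r)\le\epsilon$. Hence
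\[
\Prob(Q(r)\le\epsilon)\le\epsilon^{-1}\bigl(4\epsilon^3+2\pi r\cdot2\beta\epsilon^2\bigr)\le15\beta r\epsilon .
\]
Call $r$ {\it bad} if $Q(r)\le1/(\beta tr)$. Each $r$ is bad with probability at most $15/t$. By Markov's inequality, outside an event of probability $30/t$, the bad radii carry at most half of the measure $dr/r$ on $[1,L]$. A path from $x$ to $\partial B(x,L)$ crosses all the circles, so in that case
\[
d_x(L)\ge\int_1^LQ(r)\,dr\ge\frac{\ln L}{2\beta t}.
\]
Choose $\ln L=4\beta^2t^4$. The right side is then $2\beta t^3$, while \eqref{eq:dudley} gives $\E\,\omega_x(L^2)\le C\beta t^2$. This proves \eqref{eq:scale}.

{\it The case $n\ge3$.} We show that $\Prob(d_x(L)\le\sqrt L)\le C/L$. Together with \eqref{eq:dudley}, this gives \eqref{eq:scale} for $L=\beta^2t^6$. We may assume that $L$ is large. Put
\[
\epsilon=L^{-1/4},\qquad K=L^{1/(8n)},\qquad k=8(n+1).
\]
The supremum of $\|\nabla^2f\|$ on a unit ball has a Gaussian tail \cite[Thm.~2.1.1]{AT}. By a union bound, $\|\nabla^2f\|\le K$ on $B(x,2L)$ outside an event of probability $C/L$. Suppose that this bound holds and that $d_x(L)\le\sqrt L$.

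Take a path in $B(x,L)$ from $x$ to the boundary with $\int|\nabla f|\,ds\le2\sqrt L$. Cut it into successive pieces, each running from its initial point $y$ until it first meets the boundary of $y+[-2,2]^n$. There are at least $\lfloor L/(2\sqrt n)\rfloor$ complete pieces, so on one of them $\int|\nabla f|\,ds\le C\epsilon^2$. Every subarc of length $\epsilon$ of this piece contains a point with $|\nabla f|\le C\epsilon$. Consequently $|\nabla f|\le CK\epsilon$ within distance $\epsilon$ of the piece.

Along the piece some coordinate, say the $j$th, changes by $2$. There is therefore a point $z\in\mathbb Z^n$ such that the piece meets all the slices
\[
\{y\in z+[-4,4]^n:\ y_j=z_j+l/k\},\qquad l=1,\dots,k .
\]
There are at most $CL^n$ choices of $(z,j)$. In each slice fix in advance an $\epsilon$-net with at most $C\epsilon^{1-n}$ points. We have found $k$ net points, one in each slice, at which $|\nabla f|\le CK\epsilon$. Their mutual distances lie between $1/k$ and $8\sqrt n$. By Assumption \ref{as:nondeg}, stationarity and compactness, the joint density of the gradients at any such points is at most $C$. The probability that such net points exist is thus at most
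\[
CL^n\epsilon^{k(1-n)}(K\epsilon)^{kn}=CL^n(K^n\epsilon)^k=C/L .
\]

{\it From \eqref{eq:scale} to the heights.} Suppose that $x$ is at distance more than $\sqrt R$ from $\partial X$ and that neither event in \eqref{eq:scale} occurs. If $L\le\sqrt R$, Lemma \ref{lem:trap} gives $h(x)\le\beta t^3$. If $L>\sqrt R$, then $X\subset B(x,L^2)$, and $h(x)\le\Omega\le\beta t^3$. The points within distance $\sqrt R$ of $\partial X$ form a fraction at most $C/\sqrt R$ of $X$. For them we use $h(x)\le\omega_x(R)$ and \eqref{eq:dudley}. They contribute at most $CR^{-1/2}\sqrt{\ln(eR)}/t\le C/t$ to the probability.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:gauss}]
In \eqref{eq:reverse} use $g_i+h_i\kappa_i\le\max(1,h_i)(g_i+\kappa_i)$. Jensen's inequality, applied to each of the three resulting terms, gives $2^\Delta\le Z_1^4Z_2Z_3$, where
\[
Z_1=\av{\max(1,h)^{1/4}},\qquad
Z_2=\av{|\nabla f|+|\kappa|}+\frac{\sigma(\partial X)}{\mu(X)},\qquad
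Z_3=\av{|\nabla f|^{-1}} .
\]
Proposition \ref{prop:height} says that $\Prob(h(x)>\beta s)\le Cs^{-1/3}$ for $s\ge1$, so $\E Z_1\le C\beta^{1/4}$. Since $n\ge2$, we have $\E Z_3\le C$. By \eqref{eq:kappa} and the independence of the gradient and the Hessian, $\E Z_2\le C\beta$. H\"older's inequality now yields
\[
\E\,2^{\Delta/6}\le(\E Z_1)^{2/3}(\E Z_2)^{1/6}(\E Z_3)^{1/6}\le C\beta^{1/3}.
\]
The two assertions follow from the inequalities of Jensen and Markov.
\end{IEEEproof}

\subsection{The squared exponential covariance}

The simulations and experiments of \cite{BB} use the planar field with covariance $\exp(-|x-y|^2/2)$, when distance is measured in correlation lengths. It is also known as the Bargmann--Fock field. It has $C^\infty$ paths and satisfies Assumption \ref{as:gauss}. We need two known results about it.
\begin{itemize}
\item There is $\alpha>0$ such that, for $r>1$, a path in $\{f>0\}$ joins $[-1,1]^2$ to the boundary of $[-r,r]^2$ with probability at most $r^{-\alpha}$. This is due to Beffara and Gayet \cite{BG}. In particular, the {\it nodal domains}, that is, the components of $\{f\ne0\}$, are almost surely all bounded.
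\item The expected maximum of $f$ on $[0,r]^2$ is asymptotic to $2\sqrt{\ln r}$; see \cite[Thm.~14.1]{Pit} and \cite[App.~B]{BH}.
\end{itemize}

The limits below involve the cell of the origin in the whole plane. The proof shows that this cell is the same in all sufficiently large domains. Let $A_\infty$ be its area and $h_\infty$ its height. Let $T_\infty=\int|\nabla f|^{-1}ds$ along the contour through the origin. This is the time needed to go around that contour at speed $|\nabla f|$.

\begin{theorem}
\label{thm:BF}
Let $f$ be the centered planar Gaussian field with covariance $\exp(-|x-y|^2/2)$, and let $X=RX_0$ with $X_0$ simply connected. Then $\log A_\infty$, $\log h_\infty$ and $\log T_\infty$ are integrable, and as $R\to\infty$,
\begin{align*}
\E\,\Ent&=\log\frac{\mu(X)}{4\sqrt{\ln R}}-\E\log T_\infty+o(1),\\
\E\,H(\M)&=\log\mu(X)-\E\log A_\infty+o(1),\\
\E\,\Delta&\to\E\log\frac{T_\infty h_\infty}{A_\infty}\in(0,\infty).
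\end{align*}
\end{theorem}
\begin{IEEEproof}
Let $x$ be uniform on $X$ and independent of $f$. If $x\in M_i$, put $A=\mu(M_i)$, $h=h_i$, $T=T_i(f(x))$ and $D=D_i$. By Theorem \ref{thm:exact},
\begin{equation}
\label{eq:averages}
\Ent=\log\frac{\mu(X)}{\Omega}-\av{\log T},\quad
H(\M)=\log\mu(X)-\av{\log A},\quad
\Delta=\av{\log\frac{Th}{A}}=\av{D}.
\end{equation}

{\it Convergence in law.} Almost surely zero is a regular value of $f$ \cite[Prop.~6.11]{AW}, and $f(x)\ne0$. Let $Y$ be the closure of the union of the nodal domain of $x$ and the finitely many nodal domains adjacent to it. Then $Y$ is a search domain with $f=0$ on its boundary, and it is a union of contours of the whole plane.

Suppose that $Y$ lies in the interior of $X$. By Lemma \ref{lem:reeb}, the cell of $x$ in $X$ either has constant sign or consists of two connected sets of constant sign joined along one zero contour. It therefore lies in the interior of $Y$. There the critical contours for $X$ and for $Y$ agree, so this cell is the cell of $x$ in $Y$ and does not depend on $X$. The distance from $x$ to $\partial X$ tends to infinity in probability. By stationarity, $(A,h,T,D)$ converges in law to the corresponding vector $(A_\infty,h_\infty,T_\infty,D_\infty)$ at the origin.

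Both ends of this cell are attached to contours that contain critical points of $f$. They cannot both be extrema, for then the closure of the cell would be open and compact in $\real^2$. By Proposition \ref{prop:ends}, applied in $Y$, the density of the cell is unbounded. Hence $D_\infty>0$ almost surely, and Fatou's lemma gives $\liminf\E\Delta\ge\E D_\infty>0$.

{\it Uniform integrability.} We claim that each of the four variables
\[
h,\qquad \frac1A,\qquad \frac{A}{Th},\qquad T
\]
exceeds $s$ with probability at most $Cs^{-c}$, where $C$ and $c>0$ do not depend on $R$. For $h$ this is Proposition \ref{prop:height}. Next, $\E(1/A)=\E N/\mu(X)$. The Reeb graph of a simply connected domain is a tree, so $N$ is less than the number of singular points. By the Kac--Rice formula \cite{AW}, that number has mean $O(R^2)$, and $\E(1/A)\le C$. For the third variable,
\[
\av{\frac{A}{Th}}=\sum_i\int_{I_i}\rho_i\,\frac{p_i}{\rho_ih_i}\,dt=1 .
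\]

The variable $T$ is at most the integral along the whole contour in the plane, so it suffices to treat $T_\infty$. We use an occupation density estimate of the kind introduced by Berman \cite{Berman}. Outside an event of probability $2r^{-\alpha}$, the contour through the origin lies in $[-r,r]^2$. In that case the coarea formula gives
\[
T_\infty\le\liminf_{\epsilon\to0}\frac1{2\epsilon}\,\mu\{y\in[-2r,2r]^2:\ |f(y)-f(0)|<\epsilon\}.
\]
The variance of $f(y)-f(0)$ is $2(1-e^{-|y|^2/2})$. By Fatou's lemma, the right side has mean at most
\[
\int_{[-2r,2r]^2}\bigl(4\pi(1-e^{-|y|^2/2})\bigr)^{-1/2}dy\le Cr^2 .
\]
Thus $\Prob(T_\infty>r^3)\le2r^{-\alpha}+C/r$, which proves the claim.

The product of the four variables is one. If one of them is less than $s^{-3}$, another exceeds $s$. Their logarithms therefore have exponential tails on both sides, uniformly in $R$. It follows that $\log A_\infty$, $\log h_\infty$ and $\log T_\infty$ are integrable, and that their means are the limits of $\E\log A$, $\E\log h$ and $\E\log T$.

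{\it The range.} In view of \eqref{eq:averages}, it remains to show that $\E\log\Omega=\log(4\sqrt{\ln R})+o(1)$. The domain lies between two squares with sides proportional to $R$, so $\E\Omega\sim4\sqrt{\ln R}$. By Gaussian concentration, the variance of $\Omega$ is bounded. Hence $Z=\Omega/\E\Omega$ satisfies $\E(Z-1)^2=O(1/\ln R)$. On $\{Z\ge1/2\}$ we have $|\log Z|\le C|Z-1|$. The complementary event has probability $O(1/\ln R)$, and on it
\[
|\log Z|\le\log\E\Omega+\bigl|\log|f(y)-f(y')|\bigr|
\]
for fixed points $y,y'\in X$ at distance one. The Cauchy--Schwarz inequality gives $\E|\log Z|\to0$.
\end{IEEEproof}

\section{Conclusions and Open Problems}
\label{sec:concl}

The inequality of Baronov and Baillieul is the result of replacing the distribution of the field on each cell by a uniform one. We have identified the error in this replacement and bounded it. For a single field the error can be as large as one likes. For the Gaussian fields of Theorem \ref{thm:gauss}, its mean stays bounded as the domain grows, and Theorem \ref{thm:BF} shows that it need not tend to zero. For such fields, a reconnaissance that finds the areas and ranges of the cells has, with high probability, also found the entropy to within a bounded number of bits.

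We do not know whether the term $2\log\beta$ is needed. It is possible that the expected gap is bounded by one constant for all planar fields satisfying Assumption \ref{as:gauss} on domains of a given shape. We also do not know whether Assumption \ref{as:nondeg} can be dropped for $n\ge3$. The planar argument does not extend, because its analogue bounds the gradient on a sphere of radius $r$ from below only by a multiple of $r^{1-n}$, which is integrable at infinity. Finally, the constants in Theorem \ref{thm:BF} are given as expectations, and their numerical values remain to be found.

\begin{thebibliography}{99}

\bibitem{BB}
D. Baronov and J. Baillieul, ``Decision making for rapid information acquisition in the reconnaissance of random fields,'' {\it Proc. IEEE}, vol. 100, no. 3, pp. 776--801, 2012. Statements are numbered as in arXiv:1107.5348.

\bibitem{Reeb}
G. Reeb, ``Sur les points singuliers d'une forme de Pfaff compl\`etement int\'egrable ou d'une fonction num\'erique,'' {\it C. R. Acad. Sci. Paris}, vol. 222, pp. 847--849, 1946.

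\bibitem{Renyi}
A. R\'enyi, ``On the dimension and entropy of probability distributions,'' {\it Acta Math. Acad. Sci. Hungar.}, vol. 10, pp. 193--215, 1959.

\bibitem{DMT}
J.-P. Dufour, P. Molino, and A. Toulet, ``Classification des syst\`emes int\'egrables en dimension 2 et invariants des mod\`eles de Fomenko,'' {\it C. R. Acad. Sci. Paris S\'er. I}, vol. 318, pp. 949--952, 1994.

\bibitem{IKM}
A. Izosimov, B. Khesin, and M. Mousavi, ``Coadjoint orbits of symplectic diffeomorphisms of surfaces and ideal hydrodynamics,'' {\it Ann. Inst. Fourier}, vol. 66, pp. 2385--2433, 2016. arXiv:1504.05629.

\bibitem{NSV}
F. Nazarov, M. Sodin, and A. Volberg, ``Transportation to random zeroes by the gradient flow,'' {\it Geom. Funct. Anal.}, vol. 17, pp. 887--935, 2007.

\bibitem{CPPR}
S. Chatterjee, R. Peled, Y. Peres, and D. Romik, ``Gravitational allocation to Poisson points,'' {\it Ann. of Math.}, vol. 172, pp. 617--671, 2010.

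\bibitem{CT}
T. M. Cover and J. A. Thomas, {\it Elements of Information Theory}, 2nd ed. Wiley, 2006.

\bibitem{AW}
J.-M. Aza\"is and M. Wschebor, {\it Level Sets and Extrema of Random Processes and Fields}. Wiley, 2009.

\bibitem{AT}
R. J. Adler and J. E. Taylor, {\it Random Fields and Geometry}. Springer, 2007.

\bibitem{BG}
V. Beffara and D. Gayet, ``Percolation of random nodal lines,'' {\it Publ. Math. IH\'ES}, vol. 126, pp. 131--176, 2017. arXiv:1605.08605.

\bibitem{Pit}
V. I. Piterbarg, {\it Asymptotic Methods in the Theory of Gaussian Processes and Fields}. Amer. Math. Soc., 1996.

\bibitem{BH}
D. Beliaev and A. Hegde, ``High local maxima of stationary smooth Gaussian fields,'' arXiv:2602.20434, 2026.

\bibitem{Berman}
S. M. Berman, ``Local times and sample function properties of stationary Gaussian processes,'' {\it Trans. Amer. Math. Soc.}, vol. 137, pp. 277--299, 1969.

\end{thebibliography}
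\end{document}
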